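# Fixed-$k$ Spectral Embedding: Consistency of Nearest-Neighbor Graph Laplacians with Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian of the $k$-nearest-neighbor graph underlies spectral clustering and many manifold learning methods. However, existing proofs that its spectrum converges require $k$ to grow faster than $\log n$, whereas $k$ is commonly held fixed. In this paper, we remove the growth condition. For every intrinsic dimension $d\ge2$, we show that any fixed $k\ge k_0(d)$ gives almost sure convergence of the eigenvalues and eigenvectors on the largest component. The result holds for every closed connected manifold and every continuous positive density. The limit is the classical weighted Laplacian multiplied by a constant that depends on neither the manifold nor the density. Eigenvalue ratios and eigenvector directions therefore need no correction. In addition, our proof covers every diverging sequence $k=o(n)$, however slowly it grows.

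## 1 Introduction

Graph Laplacians are a standard tool for extracting geometry from unlabeled data (see [22] for an overview). They are used in clustering [22], dimension reduction [5], and diffusion maps [10]. The basic procedure has three steps: (i) connect each of $n$ sample points to its $k$ nearest neighbors ($k$-NN), (ii) compute the lowest eigenvectors of the Laplacian, and (iii) use them as coordinates.

The cost of this procedure and its guarantees both depend on $k$. Ting et al. [21] identified the pointwise limit of the $k$-NN Laplacian for polynomially growing $k$. García Trillos and Slepčev [15] developed a variational approach to spectral consistency, and García Trillos [14] obtained variational limits on $k$-NN graphs of superlogarithmic degree. Calder and García Trillos [7] proved rates for eigenvalues and eigenvectors on manifolds. Kernels with $k$-NN bandwidths have also been analyzed [8, 9]. All these results require every neighborhood to contain many points, so none applies to $k=O(\log n)$. For small $k$ the graph is in fact disconnected [3], and the $k$-NN radius does not concentrate.

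Bounded degrees have been treated in stochastic homogenization. Braides and Caroccia [6] found the limiting energy of planar Poisson clouds, and Faggionato [13] homogenized random walks on stationary point processes. The closest work is by Armstrong and Venkatraman [2], who obtained optimal spectral rates for fixed-radius graphs on homogeneous Poisson clouds. However, these results assume a stationary Euclidean environment. Replacing a varying density or metric by a locally constant one changes a positive fraction of the edges, and their effect on the spectrum must then be controlled. To our knowledge, it has remained open whether a fixed $k$ is consistent in the usual model of manifold learning.

In this paper, we prove that it is, once $k$ exceeds a constant depending only on the intrinsic dimension. The $k$-NN rule is unchanged by dilations. As a result, the bias due to a fixed $k$ is the same multiplicative factor at every location. Table 1 compares our result with earlier ones.

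**Table 1:** Continuum limits of neighborhood graphs (*NU*: non-uniform density, *MF*: manifold).

| Work | Graph | Mean degree | NU | MF | What converges |
|---|---|---|---|---|---|
| [21] | $k$-NN | polynomial | ✓ | ✓ | operator, pointwise |
| [14] | $k$-NN | $\gg\log n$ | ✓ | – | cuts |
| [7] | $k$-NN | $\gg\log n$ | ✓ | ✓ | spectrum, with rates |
| [6] | fixed radius | bounded | – | – | energy, $d=2$ |
| [2] | fixed radius | bounded | – | – | spectrum, with rates |
| **Ours** | $k$-NN | **bounded, up to $o(n)$** | ✓ | ✓ | spectrum |

We make three contributions.

- We identify the limit operator for fixed $k$, including its constant (Section 3).
- We prove almost sure convergence of eigenvalues and eigenvectors, for fixed $k\ge k_0(d)$ and for every diverging $k=o(n)$ (Section 4.1).
- We deduce consistency of spectral bisection, and show that $d=1$ and $k=1$ must be excluded (Section 4.2).

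Section 2 gives the setting, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 The $k$-NN Graph Laplacian

Let $X_1,\dots,X_n\in\mathbb R^D$, and fix $\alpha\in[0,1]$. Set $w_{xy}=1$ if each of the sample points $x,y$ is among the $k$ nearest Euclidean neighbors of the other. Set $w_{xy}=\alpha$ if only one of these relations holds, and $w_{xy}=0$ otherwise. The values $\alpha=0,\frac12,1$ give the mutual, averaged, and symmetric graphs. Let $G_n$ be the graph of pairs with positive weight, and let $\mathcal C_n$ be its largest component.

**Definition 1 (Graph Laplacian).** Let $h=(k/n)^{1/d}$. For $x\in\mathcal C_n$, define
$$\Delta_nu(x)=\frac1{kh^2m(x)}\sum_yw_{xy}\,(u(x)-u(y)),$$
where either $m(x)=1$ (unnormalized Laplacian) or $m(x)=k^{-1}\sum_yw_{xy}$ (random-walk Laplacian).

This operator is self-adjoint for the norm $\|u\|_n^2=n^{-1}\sum_{x\in\mathcal C_n}m(x)u(x)^2$. Its quadratic form is $\mathcal E_n(u)=\mathcal E_n(u;\mathcal C_n)$, where
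$$\mathcal E_n(u;Q)=\frac1{2nkh^2}\sum_{x\in Q}\sum_yw_{xy}\,(u(x)-u(y))^2 .$$
We write $\lambda_{n,1}\le\lambda_{n,2}\le\cdots$ for its eigenvalues and $u_{n,j}$ for orthonormal eigenvectors.

### 2.2 Model of the Data

**Assumption 1 (Sampling).** The $X_i$ are i.i.d. with a continuous positive density $p$ on a smooth, compact, connected submanifold $\mathcal M\subset\mathbb R^D$ without boundary, of dimension $d\ge2$.

**Assumption 2 (Number of neighbors).** Either $k$ is constant, or $k\to\infty$ and $k/n\to0$. In the second case, constants with subscript $k$ take their values at $k=\infty$.

**Definition 2 (Weighted Laplacian).** Let $\Delta_pf=-p^{-1}\operatorname{div}(p^{1-2/d}\nabla f)$. This is the operator on $L^2(p)$ associated with the form $\mathcal E(f)=\int_{\mathcal M}|\nabla f|^2p^{1-2/d}$ on $H^1(\mathcal M)$.

Its eigenvalues are $0=\mu_1<\mu_2\le\cdots$. Its eigenfunctions are continuous by the De Giorgi–Nash–Moser theorem. Up to a constant, $\Delta_p$ is the limit found for large $k$ in [7, 21].

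## 3 Effective Conductivity and Its Scale Invariance

We first define the constant in the limit, and then explain why it does not depend on the data distribution.

### 3.1 Cell Problem on the Poisson Graph

Fix $k$, and apply the rule of Section 2.1 to a Poisson process of intensity $k$ on $\mathbb R^d$. Call the resulting graph $G$. A function $\chi$ on the vertices of a graph is *admissible for* a set $U$ if it vanishes outside $U$ and at every vertex with a neighbor outside $U$. Following Dal Maso and Modica [11], put
$$\nu(U,\xi)=\min_{\chi\text{ admissible}}\frac1{2k^2}\sum_{x\in U}\sum_yw_{xy}\big(\xi\cdot(x-y)+\chi(x)-\chi(y)\big)^2 .$$
This is a quadratic form in $\xi\in\mathbb R^d$.

**Definition 3 (Conductivity and mass).** Let $\sigma_k=\inf_U\mathbb E\nu(U,e_1)/|U|$, where $U$ ranges over parallelepipeds. After adding a point at the origin, let
$$\theta_k=\mathbb E\big[m(0)\mathbf 1\{\text{the component of }0\text{ is infinite}\}\big].$$
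Finally, let $\theta_\infty=1$ and $\sigma_\infty=r_\infty^2/(2d+4)$, where $r_\infty$ is the radius of a ball of unit volume.

**Proposition 1 (Large cells).** For fixed $k$ and every parallelepiped $U$, we have $\nu(RU,\xi)/|RU|\to\sigma_k|\xi|^2$ in $L^1$ as $R\to\infty$.

Appendix A gives the proof.

### 3.2 Derivation of the Limit Operator

Take a chart with metric $g$, so that the density in coordinates is $\rho=p\sqrt{\det g}$. Magnified by $1/h$ near a point $a$, the sample approaches a Poisson process of intensity $k\rho(a)$, with neighbors chosen in the norm of $g(a)$.

The matrix $T(a)=p(a)^{1/d}g(a)^{1/2}$ has determinant $\rho(a)$ and turns this norm into a multiple of the Euclidean norm. It therefore maps the local graph onto $G$. By Proposition 1, a slope $\xi$ costs energy $\xi^\top A(a)\xi$ per unit coordinate volume, where
$$A=\sigma_k\,\rho\,T^{-2}=\sigma_k\,p^{1-2/d}\sqrt{\det g}\;g^{-1}. \tag{1}$$
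This is the coordinate expression of $\sigma_k\mathcal E$.

A similar factorization is known for sums of $k$-NN distances [17, 18]. Eigenvalues require a further argument, because they minimize over functions that depend on the whole graph. We show that any function of bounded energy is nearly affine on most cubes of side $Rh$, for some $R$ that stays bounded as $n\to\infty$. On these cubes the Poisson approximation applies. Obtaining flatness by comparing scales is an idea familiar from quantitative homogenization [1].

## 4 Asymptotic Analysis of the Spectrum

### 4.1 Convergence of Eigenvalues and Eigenvectors

**Theorem 1 (Eigenvalues).** For each $d\ge2$ there is $k_0(d)<\infty$ with the following property. Suppose that Assumptions 1 and 2 hold and $k\ge k_0(d)$. Then $\sigma_k,\theta_k\in(0,\infty)$, and almost surely
$$\lambda_{n,j}\longrightarrow\frac{\sigma_k}{\theta_k}\,\mu_j\qquad\text{for every }j .$$
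Moreover, almost surely $|\mathcal C_n|/n\ge1-Ce^{-ck}-o(1)$, with $C,c>0$ independent of $k$, and every other component has $O((\log n)^{d+2})$ vertices.

Neither $k_0$ nor $\sigma_k/\theta_k$ depends on $\mathcal M$, $D$, or $p$.

**Theorem 2 (Eigenvectors).** Under the same assumptions, let $\mathcal F_j$ be the set of eigenfunctions of $\Delta_p$ with eigenvalue $\mu_j$ and $\theta_k\int f^2p=1$. Almost surely,
$$\min_{f\in\mathcal F_j}\|u_{n,j}-f\|_n\longrightarrow0\qquad\text{for every }j .$$

Both theorems are proved in Appendix D, using the lemmas of Appendices B and C.

### 4.2 Asymptotic Property of Spectral Clustering

**Corollary 1 (Consistency without calibration).** Under the assumptions of Theorem 1, $\lambda_{n,j}/\lambda_{n,2}\to\mu_j/\mu_2$ almost surely. Suppose also that $\mu_2$ is simple and that its eigenfunction $f_2$ vanishes only on a null set. Then, almost surely and up to a global sign, $u_{n,2}$ and $f_2$ have the same sign at all but $o(n)$ points of $\mathcal C_n$.

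*Proof.* The constant cancels in the ratio. For fixed $k$, the mass $m$ is bounded below on $\mathcal C_n$. For $k\to\infty$, it is bounded below at all but $o(n)$ points, by Lemma 1 and (G1) in Appendix B. Theorem 2 and Chebyshev's inequality now give $o(n)$ sign errors on $\{|f_2|>\delta\}$. Let $\delta\to0$. ∎

Some restrictions on $d$ and $k$ are necessary.

**Proposition 2 (Excluded cases).** Let $k$ be fixed. If $k=1$, or if $d=1$ in Assumption 1, then $|\mathcal C_n|/n\to0$ in probability.

Appendix D.4 gives the proof.

## 5 Conclusion and Discussion

We have shown that a $k$-NN graph with $O(n)$ edges has the same limiting eigenfunctions and eigenvalue ratios as the denser graphs of the existing theory.

Two questions remain. (i) Our proof gives $k_0(d)=d^{O(d)}$, so it does not certify a particular small value such as $k=10$. We do not know whether the theorems hold for every $k$ at which the Poisson graph percolates [16]. (ii) We obtain no rate of convergence. For smooth densities, it may be possible to combine our argument with the estimates of [2].

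## Appendix A: Proof of Proposition 1

Taking $\chi=0$ gives $\mathbb E\nu(U,\xi)\le C|U||\xi|^2$ for every bounded Borel set $U$, because the $k$-NN radius has all moments.

The map $U\mapsto\nu(U,\xi)$ is subadditive on disjoint sets. Indeed, a function admissible for one set vanishes at both ends of every edge touching another set, so minimizers can be added.

Tile $RU$ by translates of a fixed parallelepiped $U'$, leaving a remainder of volume $o(R^d)$. Subadditivity and the mean ergodic theorem give
$$\mathbb E\left(\frac{\nu(RU,\xi)}{|RU|}-\frac{\mathbb E\nu(U',\xi)}{|U'|}\right)_+\to0 .$$
The same therefore holds with the second term replaced by its infimum $s(\xi)$ over $U'$. The first term has mean at least $s(\xi)$, so it converges to $s(\xi)$ in $L^1$. Finally, $s$ is rotation invariant and homogeneous of degree two. Hence $s(\xi)=\sigma_k|\xi|^2$. ∎

## Appendix B: Geometry of the $k$-NN Graph

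### B.1 Notation

All statements concern sufficiently large $n$. Constants $C,c$ never depend on $n$, and they depend on $k$ only in arguments restricted to fixed $k$. We write $\|x-y\|$ for ambient distance and $|x-y|$ for coordinate distance.

**Neighbors.** By Stone's lemma [19], each point is among the $k$ nearest neighbors of at most $Ck$ others. Thus degrees are at most $Ck$, and moving one sample point affects at most $Ck$ edges.

For $w\in\mathcal M$, let $r(w)$ be the distance to the $(k+1)$-th closest sample point, counting $w$ itself if it is one. The function $r$ is 1-Lipschitz. Every edge $\{x,y\}$ has an endpoint $x$, called its *source*, of which $y$ is one of the $k$ nearest neighbors. In particular, $\|x-y\|\le r(x)$.

**Charts.** Put $\beta=(11\sqrt d)^{-d}/3$. By rescaling normal coordinates, cover $\mathcal M$ with finitely many sets $\psi(O)$, where $O$ is an open cube centered at zero and, on a neighborhood of the closure of $4O$,
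$$\kappa|a-a'|\le\|\psi(a)-\psi(a')\|\le2\kappa|a-a'|,\qquad\beta\le\rho\le2\beta .$$
Here $\kappa>0$ depends on the chart. We work in one chart at a time and suppress $\psi$.

**Blocks.** The *block* of a site $z\in\mathbb Z^d$ is $h(z+[0,1)^d)$, and $N_z$ is its number of sample points. We identify a set of sites with the union of its blocks. Distances between sites are $\ell_\infty$ distances. Two sites are *adjacent* at $\ell_1$ distance one, and *$*$-adjacent* at $\ell_\infty$ distance one.

A block is *regular* if $\beta k/2\le N_z\le3\beta k$. Blocks not contained in $3O$ are declared regular. Choose an integer $b_0\ge1$ with $(2b_0+1)^d\beta\ge4$, and let $b=\lceil2\sqrt d(b_0+1)\rceil+2$. A site is *good* if all blocks within distance $2b$ are regular, and *bad* otherwise. A good site $z$ in $\frac52O$ has two properties.

- **(G1)** Among the blocks within distance $b$ of $z$, any two points in equal or $*$-adjacent blocks are mutual neighbors.
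- **(G2)** On the closed block of $z$, we have $r\le\kappa(b-2)h$.

For (G1), the two points are within ambient distance $4\kappa\sqrt d\,h$. A ball of this radius around either point meets at most $(11\sqrt d)^d$ blocks, and so contains at most $k$ points. For (G2), the blocks within distance $b_0$ contain at least $2k$ points.

**Pieces.** There are finitely many bad sites, so the good sites have a unique infinite connected component $\mathcal B$. A *hole* is a connected component of $\mathbb Z^d\setminus\mathcal B$. It is finite and has connected complement.

We use the following fact [12, Lemma 2.1; 20]. If a finite subset of $\mathbb Z^d$, $d\ge2$, and its complement are both connected, then its inner and outer vertex boundaries are $*$-connected. The inner boundary of a hole consists of bad sites, and its outer boundary lies in $\mathcal B$.

A *piece* is either a hole or a single site of $\mathcal B$. We consider only pieces meeting $2O$. For a piece $K$, let $K^+$ be the set of sites within distance $b+1$, and put
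$$s_K=\#K+k^{-1}\sum_{z\in K^+}N_z .$$
Pieces are disjoint, so each site lies in at most $(2b+3)^d$ of the sets $K^+$. The *anchor* of $K$ is its own block if $K\subset\mathcal B$, and a chosen block of its outer boundary otherwise. Each block anchors at most $2d+1$ pieces.

### B.2 Lemmas and Proofs

**Lemma 1 (Sizes of pieces).** There is $k_0(d)$ such that, for $k\ge k_0(d)$, almost surely
$$h^d\sum_Ks_K^j\le C_j\quad\text{for every }j,\qquad h^d\sum_{K\text{ hole}}s_K\le Ce^{-ck}+o(1).$$
Moreover, $\max_Ks_K\le C(\log n)^{d+1}$, and there are no holes if $k>C\log n$.

*Proof.* If $i$ given blocks are all irregular, at least half of them deviate in the same direction. Apply Chernoff's bound to the total count of those blocks and sum over the possible subsets. The resulting probability is at most $(4e^{-ck})^i$, with $c=c(d)$.

Let $t(z)$ be the larger of $\lfloor N_z/k\rfloor$ and the maximal number of sites in a self-avoiding $*$-path of bad sites starting at $z$. A path of $t$ sites contains at least $t/(8b+1)^d$ sites at mutual distances greater than $4b$. If they are bad, each has its own irregular block within distance $2b$. There are at most $3^{dt}$ paths and $(4b+1)^d$ choices for each block. For $k\ge k_0(d)$, a union bound and Chernoff's bound for $N_z$ give
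$$\mathbb P(t(z)\ge t)\le2e^{-ckt},\qquad t\ge1 .$$
By Borel–Cantelli, eventually $\max_zt(z)\le C(\log n)/k$. This settles the case $k>C\log n$.

Otherwise, for $t\le C\log n$, moving one sample point changes $h^d\#\{z:t(z)\ge t\}$ by at most $C(\log n)^{d+1}/n$. McDiarmid's inequality and Borel–Cantelli bound all these quantities by $Ce^{-ckt}+n^{-1/3}$. Hence
$$h^d\sum_zt(z)^j\le C_je^{-ck}+o(1).$$

The inner boundary of a hole is $*$-connected and has the same diameter as the hole. Therefore $\#K\le t(z)^d$ for some $z\in K$. For every piece, it follows that
$$s_K\le C\max_{z\in K^+}(1+t(z))^{d+1}.$$
For a hole, the maximizing site has $t(z)\ge1$. The bounded overlap of the $K^+$ now gives all the claims. ∎

From now on, we work on this event of probability one. Taking $j>4d$ shows that $\max_Ks_K=o(h^{-1/4})$.

By (G2) and the Lipschitz property, $r\le Cs_Kh$ on $K$. Since the charts cover $\mathcal M$, every edge has length $o(h^{3/4})$. A piece contains the sources of at most $k^2s_K$ edges, so $\sum_{\text{edges}}(\|x-y\|/h)^4\le Cnk$. Cauchy–Schwarz and the degree bound give, for any set $F$ of sample points,
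$$\frac1{nkh^2}\sum_{\text{edges touching }F}\|x-y\|^2\le C\sqrt{\#F/n}. \tag{2}$$
Similarly, $\sum_zN_z^2\le Ck^2h^{-d}$ implies that
$$\text{blocks in $2O$ of total volume $v$ contain at most $Cn\sqrt v$ sample points.} \tag{3}$$

**Lemma 2 (Local connectivity).** For a sample point $x\in K$, one of the following holds: its component lies inside $K$, or it is joined to the anchor by a path whose edges all touch $K^+$. All points of anchors belong to $\mathcal C_n$, and $|\mathcal C_n|\ge cn$.

*Proof.* The first claim is immediate if $K\subset\mathcal B$, so let $K$ be a hole. By (G1) and the $*$-connectedness of the outer boundary, all points in blocks within distance $b$ of that boundary are joined to the anchor inside $K^+$.

Suppose that a path from $x$ leaves $K$. Let $\{y,y'\}$ be its first edge to do so, labeled so that $y$ is the source. A minimizing geodesic from $y$ to $y'$ meets the closed block of an outer boundary site at some point $w$. The length of this geodesic is $\|y-y'\|+O(\|y-y'\|^2)=\|y-y'\|+o(h)$. Therefore
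$$\|y'-w\|\le r(y)-\|y-w\|+o(h)\le r(w)+o(h)\le\kappa(b-1)h .$$
Thus $y'$ lies in a block within distance $b$ of the outer boundary. This proves the first claim.

Of two adjacent pieces, at least one is a site of $\mathcal B$, so their anchors are connected. Hence all anchors in a chart lie in one component, whose diameter is bounded below. Lemma 1 and Cauchy–Schwarz show that there are at least $ch^{-d}$ pieces, so this component has at least $cn$ vertices.

Every other component meeting $2O$ lies inside a hole. It has diameter $o(1)$ and at most $ks_K=O((\log n)^{d+2})$ vertices. Overlapping charts consequently have the same large component. Since $\mathcal M$ is connected, that component is $\mathcal C_n$. ∎

Given $u$ on $\mathcal C_n$, let $\bar u$ be the function that equals, on each piece, the mean of $u$ over its anchor. Extend $u$ by $\bar u$ to the components lying inside holes. This adds no energy. Let $\tilde u$ be the continuous, blockwise multilinear function with $\tilde u(hz)=\bar u(hz)$. Fix an exponent $q$ with $2d/(d+2)<q<2$.

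**Lemma 3 (Interpolation).** We have
$$\|\nabla\tilde u\|_{L^q(O)}+h^{-1}\|\tilde u-\bar u\|_{L^q(O)}\le C\,\mathcal E_n(u)^{1/2},\qquad\|\tilde u\|_{L^1(O)}\le C\|u\|_n. \tag{4}$$
If $\sup_n\mathcal E_n(u_n)<\infty$, then also
$$\frac1n\sum_{x\in O}(u_n-\bar u_n)^2(x)\to0,\qquad\lim_{H\to\infty}\limsup_n\frac{\#\{x\in O:|u_n-\bar u_n|(x)>Hh\}}n=0. \tag{5}$$

*Proof.* Let $e_K=k^{-2}\sum(u(x)-u(y))^2$, summed over edges of $\mathcal C_n$ touching $K^+$. Positive weights are bounded below, so
$$\sum_Ke_K\le Ch^{2-d}\mathcal E_n(u).$$

By (G1) and Jensen's inequality, the means of $u$ on two $*$-adjacent blocks of $\mathcal B\cap K^+$ differ by at most $C\sqrt{e_K}$. Chaining along the outer boundary, we see that $\bar u$ jumps by at most $Cs_K\sqrt{e_K}$ between $K$ and an adjacent site of $\mathcal B$. Every jump has this form. Hölder's inequality gives
$$\int_O|\nabla\tilde u|^q\le Ch^{d-q}\sum_Ks_K^{1+q}e_K^{q/2}\le C\Big(h^{d-2}\sum_Ke_K\Big)^{q/2}\Big(h^d\sum_Ks_K^{\frac{2+2q}{2-q}}\Big)^{1-q/2}.$$
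The same bound holds for $h^{-q}\int_O|\tilde u-\bar u|^q$. Lemma 1 now gives the first part of (4).

Write $\bar u_K$ for the value on $K$. Then
$$\|\tilde u\|_1\le Ch^d\sum_Ks_K|\bar u_K|\le C\Big(h^d\sum_K\bar u_K^2\Big)^{1/2}\le C\|u\|_n,$$
because each anchor has at least $\beta k/2$ points, all with $m\ge\beta/2$.

For (5), consider first $K\subset\mathcal B$. Its points form a clique, so $\sum_{x\in K}(u-\bar u)^2\le Cke_K$. These pieces contribute $O(h^2)$ to the mean square in (5).

In a hole, Lemma 2 joins each point of $\mathcal C_n$ to each anchor point by at most $Cks_K$ edges touching $K^+$. Thus $\sum_{x\in K}(u-\bar u)^2\le Ck^4s_K^2e_K$. Holes with $s_K\le s$ therefore contribute $O(k^3s^2h^2)$. If holes exist, then $k$ and $\max_Ks_K$ are polylogarithmic in $n$. This proves the first limit.

For the second limit, apply Chebyshev's inequality to these bounds. If $k\to\infty$, the holes contain $o(n)$ points and can be discarded. If $k$ is fixed, discard the holes with $s_K>\sqrt H$, which contain at most $Cn/\sqrt H$ points. The remaining mean square is $O(Hh^2)$. ∎

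## Appendix C: Laws of Large Numbers

For an integer $R$, an *$R$-cube* is a cube $Q$ of the grid $Rh\mathbb Z^d$. Let $a_Q$ be its lower corner, and let $\ell_\xi(x)=\xi\cdot x$. Define a symmetric matrix $A_Q$ by
$$|Q|\,\xi^\top A_Q\xi=\min\{\mathcal E_n(\ell_\xi+\chi;Q):\chi\text{ admissible for }Q\text{ in }G_n\}.$$

**Lemma 4 (Mass and conductivity).** Almost surely, for every continuous $\gamma$ on $\mathcal M$,
$$\frac1n\sum_{x\in\mathcal C_n}m(x)\gamma(x)\to\theta_k\int\gamma p, \tag{6}$$
and, with $A$ as in (1),
$$\lim_{R\to\infty}\limsup_n\sum_{Q\subset O}|Q|\,\|A_Q-A(a_Q)\|=0. \tag{7}$$

*Proof.* Take $\chi=0$ and use (2) and (3). Any family of cubes of total volume $v$ then satisfies $\sum|Q|\|A_Q\|\le Cv^{1/4}$. For (7), it therefore suffices to show, for each $\delta>0$, that the volume
$$v_{n,R}=\sum_{Q\subset O}|Q|\,\mathbf 1\{\|A_Q-A(a_Q)\|>\delta\}$$
satisfies $\lim_R\limsup_nv_{n,R}=0$.

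*Case 1: $k$ is fixed.* We use local Poisson convergence, as in [18]. Let $a_n\to a$, and magnify the sample by $1/h$ around $a_n$. On each bounded set it converges in total variation to a Poisson process of intensity $k\rho(a)$. The magnified ambient distances converge locally uniformly to the norm of $g(a)$, in which there are almost surely no ties.

Conditionally on a sample point $x$, we have $\mathbb P(r(x)>th)\le Ce^{-ct^d}$. Thus the expected number of edges entering a bounded set from sources farther than $t$ tends to zero as $t\to\infty$, uniformly in $n$. It follows that the edges touching any bounded set can be coupled to equal those of $T(a)^{-1}G$ with probability tending to one. The same holds with a point added at $a_n$.

By Fatou's lemma,
$$\limsup_n\mathbb Ev_{n,R}\le\int_O\mathbb P\big(\|A^a_R-A(a)\|\ge\delta\big)\,da,$$
where $A^a_R$ is the matrix of the form $\xi\mapsto R^{-d}\nu(T(a)[0,R)^d,T(a)^{-1}\xi)$. The right side tends to zero as $R\to\infty$, by Proposition 1, polarization, and dominated convergence. Moving one point changes $v_{n,R}$ by at most $CR^d/n$. McDiarmid's inequality therefore gives $v_{n,R}-\mathbb Ev_{n,R}\to0$ almost surely, proving (7).

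For (6), first sum over the points whose component has more than $H$ vertices. Moving one point changes at most $CH$ summands. Local convergence and McDiarmid's inequality give the limit $\theta^{(H)}\int\gamma p$, where $\theta^{(H)}\downarrow\theta_k$ as $H\to\infty$. The extra points in this sum lie in holes with $ks_K>H$, and there are at most $Cn/H$ of them. Let $H\to\infty$, and use a countable dense family of functions $\gamma$.

*Case 2: $k\to\infty$.* Split the blocks into *cells* of side $h/t$. Call a cell accurate if its count is within a factor $1\pm1/t$ of its mean. For fixed $t$ and $\eta>0$, Chernoff's bound and a union bound over sets of cells show that more than an $\eta$ fraction are inaccurate with probability at most $2^{Cn/k}e^{-cn}$. This is summable.

Almost surely, we may therefore let $t\to\infty$ so slowly that only an $o(1)$ fraction of blocks contain an inaccurate cell. Call a point *typical* if all cells within $2b$ blocks of it are accurate. By (3), all but $o(n)$ points are typical.

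Counting points in balls determines the $k$-NN radius of a typical point up to a factor $1+o(1)$. Hence two typical points $x,x+hv$ near $a$ are mutual neighbors if $|T(a)v|\le r_\infty-o(1)$, and are not joined if $|T(a)v|\ge r_\infty+o(1)$. There are $o(nk)$ edges touching atypical points. Thus $n^{-1}\sum_x|m(x)-1|\to0$. Together with $|\mathcal C_n|/n\to1$, this proves (6).

Now fix $R$. Outside a family of volume $o(1)$, the cubes $Q$ have only typical points within $b$ blocks. Edges touching atypical points have total affine energy $o(1)$, by (2). Taking $\chi=0$, and excluding a further volume $o(1)$, we obtain for unit vectors $\xi$
$$\xi^\top A_Q\xi\le\frac{\rho(a_Q)^2}2\int_{|T(a_Q)v|\le r_\infty}(\xi\cdot v)^2dv+o(1)=\xi^\top A(a_Q)\xi+o(1).$$

For the reverse inequality, consider displacements $v\in t^{-1}\mathbb Z^d$ with $|T(a_Q)v|\le r_\infty-o(1)$. Keep only the edges between cells $S,S+hv\subset Q$. Such cells are completely joined, and each has $(1+o(1))k\rho(a_Q)t^{-d}$ points.

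An admissible $\chi$ vanishes on $S$ if either $S+hv$ or $S-hv$ lies outside $Q$. For each $v$, the differences of its cell means over these pairs therefore sum to zero. Apply Jensen's inequality within each pair of cells and then over the pairs. The mean squared increment of $\ell_\xi+\chi$ is at least $h^2((\xi\cdot v)^2-o(1))$. The pairs account for a fraction $1-O(1/R)$ of the cells of $Q$. Summing over $v$ gives
$$\xi^\top A_Q\xi\ge\xi^\top A(a_Q)\xi-O(1/R)-o(1),$$
which proves (7). ∎

Anchors contain at least $cn$ points with $m\ge\beta/2$. Thus (6) also gives $\theta_k>0$.

## Appendix D: Proofs of the Asymptotic Results

Fix a realization on which Lemmas 1–4 hold in every chart. Sections D.1–D.3 are deterministic.

### D.1 Compactness and the Upper Bound

For $f\in L^2(p)$, write $u_n\to f$ if, for every $\eta>0$, some continuous $\gamma$ satisfies
$$\|f-\gamma\|_{L^2(p)}\le\eta,\qquad\limsup_n\|u_n-\gamma\|_n\le\eta .$$
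By (6), limits are unique, and inner products converge to $\theta_k$ times the inner product of $L^2(p)$. For continuous $f$, this convergence is equivalent to $\|u_n-f\|_n\to0$.

**Lemma 5 (Compactness).** If $\mathcal E_n(u_n)+\|u_n\|_n^2$ is bounded, then a subsequence satisfies $u_n\to f$, with $\tilde u_n\rightharpoonup f$ in $W^{1,q}(O)$ in every chart.

*Proof.* By (4) and the Rellich–Kondrachov theorem, a subsequence of $\tilde u_n$ converges in each chart to some $f_O$. The convergence is weak in $W^{1,q}$ and strong in $L^{q_1}$ for some $q_1>2$.

Let $\zeta$ be continuous with compact support in $O$, and let $\gamma$ be continuous on $\overline O$. On each block, the $L^{q_1}$ norm of a multilinear function controls its corner values. Hölder's inequality, the moment bounds on $N_z/k$, and (5) therefore give
$$\limsup_n\|\zeta(u_n-\gamma)\|_n\le C\|f_O-\gamma\|_{L^{q_1}(O)} .$$
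Thus $\zeta u_n\to\zeta f_O$. A partition of unity gives a global limit $f$, and uniqueness shows that $f=f_O$ on $O$. ∎

**Lemma 6 (Upper bound).** For smooth $f$, there are $u_n\to f$ with $\limsup_n\mathcal E_n(u_n)\le\sigma_k\mathcal E(f)$. Moreover, $\sigma_k>0$.

*Proof.* Partition $\mathcal M$, up to a closed null set, into finitely many open sets, each inside one chart cube $O$. Fix $R$. For every $R$-cube $Q$ contained in one of these sets, let $\chi_Q$ be a minimizer for the slope $\xi_Q=\nabla f(a_Q)$.

Clipping $\ell_{\xi_Q}+\chi_Q$ on $Q$ to the range of $\ell_{\xi_Q}$ on $\overline Q$ preserves admissibility and does not increase energy. We may therefore assume $|\chi_Q|\le CRh$. Set $u_n=f+\sum_Q\chi_Q$.

On edges touching $Q$, the other correctors vanish, and the increments of $f-\ell_{\xi_Q}$ are uniformly $o(|x-y|)$. Only $o(n)$ points lie outside the cubes, and $u_n=f$ on their edges. By (2) and Minkowski's inequality,
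$$\mathcal E_n(u_n)\le\sum_Q|Q|\,\xi_Q^\top A_Q\xi_Q+o(1).$$
Use (7), and let $R\to\infty$ sufficiently slowly with $n$. This proves the first claim.

Applying (4) and Lemma 5 to this sequence gives $\|\nabla f\|_{L^q(O)}^2\le C\sigma_k\mathcal E(f)$. Choosing $f$ nonconstant on $O$ shows that $\sigma_k>0$. ∎

### D.2 The Lower Bound

**Lemma 7 (Flatness).** For every $\eta>0$ there is an integer $t\ge2$ such that all $\phi\in W^{1,q}((0,1)^d)$ satisfy
$$\Big\|\phi-\int\phi\Big\|_q\le\eta\|\nabla\phi\|_q+t\|\Pi_t\nabla\phi\|_q,$$
where $\Pi_t$ averages over subcubes of side $1/t$.

*Proof.* Otherwise there are mean-zero functions $\phi_t$ with $\|\phi_t\|_q=1$, $\|\nabla\phi_t\|_q\le1/\eta$, and $\|\Pi_t\nabla\phi_t\|_q\le1/t$. Testing against continuous vector fields shows that $\nabla\phi_t\rightharpoonup0$. Rellich's theorem gives $\phi_t\to0$ in $L^q$, a contradiction. ∎

**Lemma 8 (Lower bound).** If $u_n\to f$ and $\liminf_n\mathcal E_n(u_n)<\infty$, then $f\in H^1(\mathcal M)$ and
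$$\liminf_n\mathcal E_n(u_n)\ge\sigma_k\mathcal E(f).$$

*Proof.* Pass to a subsequence attaining the lower limit, on which Lemma 5 applies. Finitely many disjoint coordinate cubes exhaust $\mathcal M$ up to arbitrarily small volume. It thus suffices to show, for a cube $V$ with closure in $O$, that
$$\liminf_n\mathcal E_n(u_n;V)\ge\int_V\nabla f^\top A\nabla f. \tag{8}$$
Fix $\Lambda\ge1$ and $\eta\in(0,1)$. Take $t$ from Lemma 7, put $N=\lceil t^2/\eta^2\rceil$, and let $R_0$ be a large integer. Constants $C$ below are independent of these choices.

*Step 1: Selecting a scale.* Put $R_i=R_0t^i$ for $0\le i\le N$. Let $\Omega$ be the union of the $R_N$-cubes inside $V$. On $\Omega$, let $F_i$ be the average of $\nabla\tilde u_n$ over $R_i$-cubes.

The uniform convexity inequality for $1<q\le2$ [4] states that
$$\Big\|\frac{F+F'}2\Big\|_q^2+(q-1)\Big\|\frac{F-F'}2\Big\|_q^2\le\frac{\|F\|_q^2+\|F'\|_q^2}2 .$$
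Averaging is a contraction, so $\|(F_i+F_{i+1})/2\|_q\ge\|F_{i+1}\|_q$. Consequently,
$$\|F_i-F_{i+1}\|_q^2\le\frac2{q-1}\big(\|F_i\|_q^2-\|F_{i+1}\|_q^2\big).$$
The right side telescopes. By (4), some $i<N$ satisfies $\|F_i-F_{i+1}\|_q\le C\eta/t$.

Set $R=R_{i+1}$. It ranges over a finite set independent of $n$. For an $R$-cube $Q\subset\Omega$, let $\xi_Q$ be the value of $F_{i+1}$. Let $\ell_Q$ be the affine function with slope $\xi_Q$ and the same mean as $\tilde u_n$ on $Q$. Apply Lemma 7 to $\tilde u_n-\ell_Q$ on every cube, and use (4). For $R_0\ge1/\eta$, this gives
$$\sum_Q\int_Q|\bar u_n-\ell_Q|\le C\eta Rh. \tag{9}$$

*Step 2: Exceptional cubes and points.* Put $\delta=\sqrt\eta Rh$. *Retain* $Q$ if $|\xi_Q|\le\Lambda$ and no edge touching $Q$ has coordinate length greater than $\delta$.

An edge longer than $\delta$ has its source in a piece with $s_K\ge c\sqrt\eta R$. By Lemma 1, the cubes touched by such edges have total volume at most
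$$Ch^d\sum_{s_K\ge c\sqrt\eta R}(s_K+R)^d\le C_\eta/R_0. \tag{10}$$

Call a point $x$ of a retained cube *exceptional* if $|u_n(x)-\ell_Q(x)|>\delta$ or $\operatorname{dist}(x,Q^c)\le2\delta$. Such a point falls into at least one of three classes.

1. It satisfies $|u_n-\bar u_n|>\delta/2$. By (5), there are at most $\eta n$ of these when $R_0$ is large.
2. It satisfies $|\bar u_n-\ell_Q|>\delta/2$. For large $R_0$, we then have $|\bar u_n-\ell_Q|>\delta/4$ throughout its block. By (9), these blocks have total volume at most $C\sqrt\eta$.
3. It lies within $2\delta$ of $Q^c$. The corresponding blocks also have total volume at most $C\sqrt\eta$.

By (3), there are at most $C\eta^{1/4}n$ exceptional points.

*Step 3: Imposing affine boundary values.* For a retained cube, define
$$\tau(x)=(\operatorname{dist}(x,Q^c)-\delta)_+,\qquad v=\operatorname{median}\{\ell_Q-\tau,\;u_n,\;\ell_Q+\tau\}.$$
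Edges touching $Q$ have length at most $\delta$, so $v-\ell_Q$ is admissible. Since $\tau$ is 1-Lipschitz,
$$|v(x)-v(y)|\le\max\{|u_n(x)-u_n(y)|,\,2\Lambda|x-y|\}.$$
If an edge touching $Q$ has no exceptional endpoint, then both endpoints lie in $Q$, and $v=u_n$ at both. The definition of $A_Q$ and (2) now give
$$\sum_{Q\text{ retained}}|Q|\,\xi_Q^\top A_Q\xi_Q\le\mathcal E_n(u_n;V)+C\Lambda^2\eta^{1/8}. \tag{11}$$

*Step 4: Passing to the limit.* Let $Z_n=\xi_Q$ on retained cubes and $Z_n=0$ elsewhere. By (7), the left side of (11) differs from $\int_VZ_n^\top AZ_n$ by an error that vanishes as $n\to\infty$ and then $R_0\to\infty$. By (4) and (10),
$$\|Z_n-F_{i+1}\|_{L^1(\Omega)}\le C\Lambda^{1-q}+C_\eta\Lambda/R_0 .$$

Let $\Gamma$ be a continuous vector field on $\overline V$. Since $Rh\to0$ and $\nabla\tilde u_n\rightharpoonup\nabla f$, we have $\int_\Omega F_{i+1}^\top A\Gamma\to\int_V\nabla f^\top A\Gamma$. Also, $Z_n^\top AZ_n\ge2Z_n^\top A\Gamma-\Gamma^\top A\Gamma$ pointwise.

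In (11), let $n\to\infty$, $R_0\to\infty$, $\eta\to0$, and $\Lambda\to\infty$, in this order. We obtain
$$\liminf_n\mathcal E_n(u_n;V)\ge\int_V\big(2\nabla f^\top A\Gamma-\Gamma^\top A\Gamma\big).$$
The matrix $A$ is uniformly positive definite by Lemma 6. Taking the supremum over $\Gamma$ proves (8). Summing over cubes then gives $f\in H^1(\mathcal M)$ and the stated bound. ∎

### D.3 Proofs of Theorems 1 and 2

The statements about components follow from Lemmas 1 and 2. For the spectrum we use the usual min–max argument, as in [15].

*Upper bound on eigenvalues.* Take linearly independent smooth functions $f_1,\dots,f_j$, with sequences $v_{n,1},\dots,v_{n,j}$ from Lemma 6. Lemma 8 gives $\mathcal E_n(v_{n,i})\to\sigma_k\mathcal E(f_i)$. Applied to $v_{n,i}\pm v_{n,l}$, it also shows that the cross terms converge.

Thus the energy and inner-product matrices converge to $\sigma_k$ and $\theta_k$ times their continuum counterparts, respectively. The min–max principle and the density of smooth functions in $H^1$ give
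$$\limsup_n\lambda_{n,j}\le(\sigma_k/\theta_k)\mu_j .$$

*Lower bound on eigenvalues.* The first $j$ eigenvectors now have bounded energy. By Lemma 5, every subsequence has a further subsequence on which $u_{n,i}\to f_i$ for all $i\le j$, with $\theta_k\int f_if_l\,p=\mathbf 1\{i=l\}$. For a unit vector $a\in\mathbb R^j$, Lemma 8 yields
$$\sigma_k\,\mathcal E\Big(\sum_ia_if_i\Big)\le\liminf_n\sum_ia_i^2\lambda_{n,i}\le\liminf_n\lambda_{n,j}.$$
By the min–max principle, $(\sigma_k/\theta_k)\mu_j\le\liminf_n\lambda_{n,j}$. This proves Theorem 1.

*Eigenvectors.* By Lemma 8 and Theorem 1, each limit $f_i$ has Rayleigh quotient at most $\mu_i$. It is orthogonal to $f_1,\dots,f_{i-1}$. By induction on $i$, it is an eigenfunction with eigenvalue $\mu_i$. It is therefore continuous, and $\|u_{n,i}-f_i\|_n\to0$ along the chosen subsequence. The initial subsequence was arbitrary, so Theorem 2 follows. ∎

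### D.4 Proof of Proposition 2

For $k=1$, the Poisson graph has no infinite component in any dimension [16].

For $d=1$, consider two groups of $k+1$ consecutive points, separated by an empty interval longer than either group. No edge crosses this interval. Almost surely such intervals occur arbitrarily far out in both directions, so every component is finite.

The local convergence in Case 1 of Lemma 4 holds for every $d$ and every fixed $k$. Hence, for every $H$,
$$\limsup_n\mathbb E|\mathcal C_n|/n\le\mathbb P(\text{the component of }0\text{ has more than }H\text{ vertices}).$$
In both cases, the right side tends to zero as $H\to\infty$. ∎
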